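# A Short Proof of the Greedy Guarantee for LTE Downlink Scheduling with MIMO

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit Frequency Domain Packet Scheduling (FDPS) for the LTE downlink, where every user is served in one of two MIMO modes. In each mode, a user's profit is a non-decreasing submodular function that vanishes on the empty set. Xu, Yang, Ren, Lin and Shen showed that their Greedy-Downlink algorithm has approximation ratio 4. We prove this theorem from the definitions with a single loop invariant, which extends a known single-mode potential to both modes at once. The proof uses no matroid, no earlier approximation theorem and no reduction to single-mode problems. The same invariant gives ratio 3 for a one-pass algorithm that makes $O(nm)$ profit evaluations for $n$ users and $m$ resource blocks. Both ratios are tight for their algorithms. We also give a direct proof that the problem is MAX SNP-hard.**

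***Index Terms*—Long Term Evolution (LTE), frequency domain packet scheduling (FDPS), approximation ratio, greedy algorithm, submodular function.**

## I. Introduction

In the Long Term Evolution (LTE) downlink (DL), a base station shares its resource blocks (RBs) among the active users once per transmission time interval. This task is called Frequency Domain Packet Scheduling (FDPS). With Single-User Multiple Input Multiple Output (SU-MIMO) transmission, an RB serves at most one user. Each user must also receive all of its RBs in the same mode, either *transmit diversity* or *spatial multiplexing*.

Xu *et al.* [1] modeled many scheduling policies by one profit function, which is normalized, non-decreasing and submodular for every user and mode. They showed that the resulting problem is MAX SNP-hard, and that running a greedy method in each mode and keeping the better run is a 4-approximation. Their proof of the latter theorem has four parts:

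1) Single-mode schedules form a matroid.
2) The total profit in one mode is submodular on that matroid.
3) By the theorem of Fisher, Nemhauser and Wolsey [2], each run is within a factor 2 of its single-mode optimum.
4) The true optimum is bounded by the two single-mode optima, using a schedule with all modes reversed.

In this paper, we replace all four parts by one invariant. Lend each user its RBs from an optimal schedule, and take an RB back when the algorithm offers it in that user's optimal mode. Each step then costs the borrowers at most what the algorithm gains. Summing over the steps gives one inequality (Lemma 1), and the ratio 4 follows in one line (Theorem 2).

The inequality also shows that the two separate runs are unnecessary. Under the same assumptions, one pass over the RBs achieves ratio 3 (Theorem 3). To cover both theorems of [1], we include a short hardness proof as well (Theorem 1).

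Section II discusses earlier work, and Section III defines the problem. Section IV treats hardness. Section V contains the main proof and depends only on Section III. Section VI gives tight examples, and Section VII concludes.

## II. Related Works

Lee *et al.* [3] prove NP-hardness and give 2-approximation algorithms for the additive Proportional-Fair objective. Andrews and Zhang [4] study queue-aware objectives in multi-carrier systems. Zhang *et al.* [5] treat backlogged and finite-queue traffic under LTE constraints and, as we recall, obtain ratio 2 for those objectives. Our bounds concern the general profits of [1] and do not improve on these special cases.

With a single mode, FDPS is the submodular welfare problem. The factor 2 for the greedy method is due to Fisher *et al.* [2], and Lehmann *et al.* [6] prove it directly for the version that allocates items in an arbitrary order. Calinescu *et al.* [7] give a more involved randomized algorithm with ratio $e/(e-1)$. Using it in the scheme of [1] would give ratio $2e/(e-1)\approx 3.16$.

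The argument closest to ours is that of Buchbinder *et al.* [8, Lemma 3.2]. For one submodular function, they show that the greedy value, plus the value of the greedy solution joined with the unprocessed part of a fixed solution, never decreases. Our potential is modeled on theirs, and the exchange inequality (7) below is their step.

The shortest proof of Theorem 2 that we can assemble from this literature applies [8] once per mode and then performs part 4) above. We do not shorten the single-mode step. Our simplification is that one potential, in which each user is measured in its own optimal mode, does the whole job. The two-mode theorem then needs no more machinery than the single-mode one. This accounting also yields the ratio 3, which we have not seen stated for this problem.

We claim no novelty for the encodings in Section IV. As we recall, the NP-hardness proof in [3] also starts from 3-SAT, and the encoding of MAX CUT by two coverage functions is folklore.

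## III. Problem Formalization

### A. System Model

Let $M=\{1,\dots,m\}$ be the RBs, $N=\{1,\dots,n\}$ the users and $L=\{0,1\}$ the modes. Serving user $i$ on the set $a\subseteq M$ in mode $j$ earns a profit

$$p(a,i,j)\ge 0. \tag{1}$$

The assumptions are those of [1]. For all $i\in N$, $j\in L$, $a_1\subseteq a_2\subseteq M$ and $c\in M$,

$$p(a_1,i,j)\le p(a_2,i,j), \tag{2}$$

$$p(\emptyset,i,j)=0, \tag{3}$$

$$p(a_2\cup\{c\},i,j)-p(a_2,i,j)\le p(a_1\cup\{c\},i,j)-p(a_1,i,j). \tag{4}$$

The algorithms access $p$ only by evaluating it.

### B. LTE DL SU-MIMO FDPS

A *schedule* gives each user $i$ a set $a_i\subseteq M$ and a mode $j_i\in L$, where the sets are pairwise disjoint and may be empty. The problem is to find a schedule that attains

$$OPT=\max\ \sum_{i\in N}p(a_i,i,j_i). \tag{5}$$

An algorithm is an *$r$-approximation* if it always returns a schedule with profit at least $OPT/r$.

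## IV. Hardness Results

The appendix states the definition of an L-reduction and the standard facts used here.

*Theorem 1:* Problem (5) is MAX SNP-hard, even for additive profits in which each RB is worth 0 or 1. Hence it has no polynomial-time approximation scheme (PTAS) unless $P=NP$.

*Proof:* Given an instance of MAX 3SAT, take the variables as users, the truth values as modes and the clauses as RBs. Let $p(a,i,j)$ count the clauses in $a$ that are satisfied by setting variable $i$ to $j$. This profit is additive and obeys (1)–(4).

The modes of a schedule form a truth assignment. Since the sets $a_i$ are disjoint, the number of clauses it satisfies is at least the profit of the schedule. Conversely, given an assignment, hand each satisfied clause to one variable that satisfies it. The profit of this schedule is the number of satisfied clauses.

The two optima are therefore equal, and reading off the modes loses no value. This is an L-reduction with $\alpha=\beta=1$. ∎

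*Remark:* The text and proofs of [1] give each user its own mode, as in (5), but the program displayed there has a single mode index. Both theorems of [1] also hold if all users must share a mode.

For Theorem 2 below, the optimum can only decrease, and the output already uses one mode. For hardness, reduce from MAX CUT on a graph with edge set $E$ and maximum cut $C\ge |E|/2$. Take two users, let the RBs be the vertices, and let $p(a,i,j)$ count the edges that meet $a$. This profit obeys (1)–(4). A schedule earns at most $|E|+\mathrm{cut}(a_1)$, with equality when $a_2=M\setminus a_1$. Thus $OPT=|E|+C\le 3C$, and returning $a_1$ gives an L-reduction with $\alpha=3$ and $\beta=1$.

## V. A Greedy Approximation Algorithm

### A. Greedy Offers

Keep a bundle $G_{ij}\subseteq M$, initially empty, for each user $i$ and mode $j$. The *increment* of RB $c$ for the pair $(i,j)$ is

$$\rho_{ij}(c)=p(G_{ij}\cup\{c\},i,j)-p(G_{ij},i,j).$$

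To *offer* $c$ in a nonempty set of modes $J\subseteq L$ is to insert $c$ into one bundle $G_{ij}$ whose increment is largest among all $(i,j)\in N\times J$. Ties are broken arbitrarily. This largest increment is the *gain* of the offer, and it is non-negative by (2).

We track the profit of all bundles and the profit of each user's better bundle:

$$W=\sum_{i\in N}\sum_{j\in L}p(G_{ij},i,j),\qquad B=\sum_{i\in N}\max_{j\in L}p(G_{ij},i,j).$$

### B. The Invariant

*Lemma 1:* After any finite sequence of offers in which every RB has been offered in every mode,

$$OPT\le B+W. \tag{6}$$

*Proof:* Fix an optimal schedule $(a_i^*,j_i^*)_{i\in N}$, and write $f_i(a)=p(a,i,j_i^*)$ and $G_i=G_{ij_i^*}$. At any moment, let $T_i$ consist of the RBs in $a_i^*$ that have not yet been offered in mode $j_i^*$. We claim that

$$\Phi=W+\sum_{i\in N}f_i(G_i\cup T_i)$$

never decreases.

Consider an offer of $c$ with gain $g$. The sets $a_i^*$ are disjoint, so $c$ leaves at most one set $T_i$. If it leaves $T_i$, then the pair $(i,j_i^*)$ competes in this offer. With all sets taken just before the offer, the removal lowers $\Phi$ by

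$$f_i(G_i\cup T_i)-f_i\big(G_i\cup(T_i\setminus\{c\})\big)\le f_i(G_i\cup\{c\})-f_i(G_i)\le g, \tag{7}$$

by (4) and the greedy choice. Inserting $c$ into the winning bundle then raises $W$ by $g\ge0$, and by (2) it lowers no other term. This proves the claim.

At the start, $\Phi=OPT$ by (3). At the end, every $T_i$ is empty, so $\Phi\le W+B$. ∎

### C. Integrated Solution for (5)

The next two listings are the algorithms of [1], written in terms of bundles. Adding an RB to one user in mode $j$ changes the total profit by that user's increment, so the selection rule is the same. As in the text of [1], each run may assign an RB only once.

**Algorithm 1** GREEDY-SUB$(j)$

1. Set $R\leftarrow M$ and $G_{ij}\leftarrow\emptyset$ for all $i\in N$.
2. While $R\ne\emptyset$, choose $(c,i)\in R\times N$ maximizing $\rho_{ij}(c)$, and move $c$ from $R$ to $G_{ij}$.
3. Return the schedule $(G_{ij},j)_{i\in N}$ and its profit $V_j=\sum_i p(G_{ij},i,j)$.

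**Algorithm 2** GREEDY-DOWNLINK

1. Run GREEDY-SUB$(0)$ and GREEDY-SUB$(1)$.
2. Return the schedule with the larger profit.

*Theorem 2:* Under (1)–(4), Algorithm 2 is a 4-approximation algorithm for problem (5).

*Proof:* Run $j$ offers every RB exactly once, with $J=\{j\}$. Hence each run returns a schedule, and Lemma 1 applies after the two runs. Since $B\le W=V_0+V_1$,

$$OPT\le B+W\le 2(V_0+V_1)\le 4\max(V_0,V_1).\qquad ∎$$

Inequality (6) suggests a better algorithm. If no RB lies in two bundles, then $B$ is itself the profit of a schedule. It suffices to offer each RB in both modes simultaneously.

**Algorithm 3** ONE-PASS

1. Set all bundles to $\emptyset$.
2. For $c=1,\dots,m$, offer $c$ with $J=L$.
3. Give each user $i$ the bundle and mode $(G_{ij},j)$ that maximize $p(G_{ij},i,j)$.

*Theorem 3:* Under (1)–(4), Algorithm 3 is a 3-approximation algorithm for problem (5).

*Proof:* Each RB enters exactly one bundle, so the output is a schedule with profit $B$. Since $W\le 2B$, Lemma 1 gives $OPT\le 3B$. ∎

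Lemma 1 does not use the number of modes. With $k$ modes, the same proofs give ratios $2k$ and $k+1$ for the corresponding algorithms.

### D. Time Complexity of the Algorithms

Each of the two runs in Algorithm 2 has $m$ iterations, and each iteration compares at most $nm$ increments. Algorithm 3 makes $m$ offers, and each offer compares $2n$ increments. Counting a profit evaluation as one operation, the running times are $O(nm^2)$ and $O(nm)$, respectively.

## VI. Performance Evaluation

We evaluate the algorithms on two instances that can be checked by hand. Both have profits

$$p(a,i,j)=\max_{c\in a}w(i,j,c),\qquad p(\emptyset,i,j)=0,$$

which satisfy (1)–(4) for non-negative weights $w$. Fix $\epsilon>0$. Weights that are not listed are zero.

### A. Numerical Examples

For Algorithm 2, take $n=m=4$ and

$$w(1,0,1)=w(3,1,3)=1+\epsilon,$$

$$w(1,0,2)=w(2,0,1)=w(3,1,4)=w(4,1,3)=1.$$

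Run 0 begins by giving RB 1 to user 1, and run 1 begins by giving RB 3 to user 3. All later gains are zero, so the output earns $1+\epsilon$. However, giving RBs $2,1,4,3$ to users $1,2,3,4$ in modes $0,0,1,1$ earns 4.

For Algorithm 3, take $n=m=3$ and

$$w(1,0,1)=w(1,1,2)=1+\epsilon,\qquad w(1,0,3)=w(2,0,1)=w(3,0,2)=1.$$

RB 1 enters $G_{10}$, RB 2 enters $G_{11}$, and the offer of RB 3 has zero gain. The output earns $1+\epsilon$. However, giving RBs $3,1,2$ to users $1,2,3$ in mode 0 earns 3.

### B. Approximation Ratio

Letting $\epsilon\to0$ shows that the worst-case ratios of Algorithms 2 and 3 are exactly 4 and 3, under any tie-breaking rule. In particular, the bound in [1] cannot be lowered for the algorithm proposed there.

## VII. Conclusion

We have derived the ratio 4 of Greedy-Downlink from one invariant, which applies submodularity once per offer and handles both MIMO modes together. Under the same assumptions on the profit, the invariant gives a one-pass scheduler with ratio 3. Both analyses are tight, so a smaller general ratio requires a different algorithm.

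## Appendix: L-Reduction and MAX SNP-Hardness

An *L-reduction* between maximization problems consists of two polynomial-time maps and constants $\alpha,\beta>0$. The first map sends an instance $X$ to an instance $X'$ with $OPT(X')\le\alpha\,OPT(X)$. The second sends any solution of $X'$ with value $v'$ to a solution of $X$ with value $v$, where

$$OPT(X)-v\le\beta\,\big(OPT(X')-v'\big).$$

A problem is *MAX SNP-hard* if every problem in MAX SNP has an L-reduction to it. We use the following facts, in Section IV only:

- L-reductions compose, and MAX 3SAT and MAX CUT are MAX SNP-hard [9].
- No MAX SNP-hard problem has a PTAS unless $P=NP$ [10].
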